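\documentclass[12pt,journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Approximation Thresholds for the Binary-Preference Capacitated Selfish Replication Game on Dense and on Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary-preference capacitated selfish replication (CSR) game, each of $n$ players stores one of $k$ resources and fetches the others from the nearest players who hold them. On undirected networks, selfish play is known to be within a factor 3 of optimal, both for the social cost and for the resource-radius (the largest distance from a player to a resource). We determine how well polynomial-time algorithms can do in two settings. First, on unweighted undirected networks of minimum degree at least $k-1$, we give a randomized algorithm whose expected social cost is within a factor $1+1/e+\mathcal{O}(k^{-1/2})$ of optimal. For every $\epsilon>0$ and all large $k$, the factor $1+1/e-\epsilon$ is NP-hard on the same networks. Second, on arbitrary strongly connected directed networks, we give a randomized algorithm which approximates the optimal resource-radius within $\mathcal{O}(\sqrt{\ln n}\,\ln\ln n)$. A factor $o(\sqrt{\ln n}/\ln\ln n)$ is impossible unless NP has randomized quasi-polynomial algorithms. The threshold for the social cost on arbitrary undirected networks remains open.
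\end{abstract}

\section{Introduction}
Caches, peer-to-peer systems and geo-distributed stores keep copies of many resources on nodes which can each hold only a few. The capacitated selfish replication (CSR) game \cite{gopal} describes such a system when every node decides for itself what to store. Equilibria of the game are usually judged against an optimal allocation. A designer, however, cannot compute an optimal allocation either. To know what coordination can achieve, one needs the best approximation factor attainable in polynomial time.

For binary preferences on undirected networks, Etesami and Ba\c{s}ar \cite{EB} bounded the price of anarchy by 3, gave examples in which it approaches 2, and found a constant-factor approximation of the social cost in quasi-polynomial time. Etesami \cite{E20} later proved that the optimum is NP-hard to compute and gave a polynomial-time 3-approximation. To our knowledge this is still the best published factor; see \cite{E26}, which also reviews the more general data placement problem of \cite{BRS}. Exact optimization remains NP-hard when the minimum degree is at least $k-1$ \cite{PC}.

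The analysis in \cite{EB} works by bounding the \emph{resource-radius}, the distance within which a player finds all resources. Minimizing the largest resource-radius is known as the basic resource replication problem, and it too has a 3-approximation \cite{KR,KSS}. These arguments need distances to be symmetric. Directed networks, which model asymmetric access costs, were part of the CSR model from the start, and there pure equilibria need not exist \cite{gopal} (see also \cite{MYH}). We know of no earlier approximation guarantee for the resource-radius in that setting. The closest solved problem is asymmetric $k$-center, whose threshold is $\Theta(\log^* n)$ \cite{PV,Chuzhoy}.

In this paper we prove two pairs of bounds.
\begin{itemize}
\item \emph{Social cost on dense networks.} For unweighted undirected networks of minimum degree at least $k-1$, we obtain the factor $1+1/e+\mathcal{O}(k^{-1/2})$ in expectation (Theorem \ref{thm:dense}). Every constant below $1+1/e$ is NP-hard on these networks for large $k$ (Theorem \ref{thm:densehard}). The algorithm alternates random changes with selfish moves of a kind that never reduces the number of resources in any neighborhood.
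\item \emph{Resource-radius on directed networks.} For all strongly connected networks and all $k\le n$, we obtain the factor $\mathcal{O}(\sqrt{\ln n}\,\ln\ln n)$ (Theorem \ref{thm:dir}). Unless NP has randomized quasi-polynomial algorithms, a factor $\Omega(\sqrt{\ln n}/\ln\ln n)$ is necessary (Theorem \ref{thm:dirhard}). Under this assumption the threshold is $(\ln n)^{1/2+o(1)}$, far above that of asymmetric $k$-center.
\end{itemize}

Section \ref{sec:model} gives the model and the earlier results that we use. Section \ref{sec:dense} treats dense networks and Section \ref{sec:dir} treats directed networks. Section \ref{sec:concl} lists what remains open.

\textbf{Notations}: We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. The length of a shortest path from $i$ to $j$ is $d(i,j)$, and $B(i,r)=\{j: d(i,j)\le r\}$. A hypergraph $(S,X)$ is a finite set $S$ with a multiset $X$ of subsets of $S$, called edges. A coloring of $S$ is \emph{polychromatic} if every edge contains every color.

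\section{Problem Formulation and Existing Results}\label{sec:model}

\subsection{CSR Game Model}
The players are the nodes $[n]$ of a network, and $O$ is a set of $k$ resources, where $2\le k\le n$. An allocation $P$ gives each player $i$ one resource $P_i\in O$. Let $d_P(i,o)=\min\{d(i,j):P_j=o\}$, which is infinite if nobody holds $o$. As in \cite{EB}, every player needs every resource. The cost and the resource-radius of player $i$ are
\[
C_i(P)=\sum_{o\in O}d_P(i,o),\qquad \gamma_i(P)=\max_{o\in O}d_P(i,o).
\]
The social cost is $C(P)=\sum_iC_i(P)$, and the resource-radius of $P$ is $\Gamma(P)=\max_i\gamma_i(P)$. Their minimum values are denoted by $C^o$ and $\Gamma^o$. An allocation is a Nash equilibrium if no player can lower her cost by changing her own resource.

Let $\rho$ be the least $r$ such that $|B(i,r)|\ge k$ for all $i$. Clearly $\Gamma^o\ge\rho$. With unit edge lengths we also have $C^o\ge n(k-1)$.

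\subsection{A Two-Prover Game}
Both hardness proofs start from the following game. Fix a 5-regular graph with $\nu$ vertices and an integer $\ell\ge1$. Let $U$ be the set of $\ell$-tuples of edges and $V$ the set of $\ell$-tuples of vertices. Call $u\in U$ and $v\in V$ \emph{adjacent} if each vertex of $v$ is an endpoint of the corresponding edge of $u$. Every $v$ has $5^\ell$ neighbors, and a random neighbor of a random $v$ is uniform on $U$.

A label for $u$ properly 3-colors the endpoints of each of its $\ell$ edges, separately for each edge. We identify these labels with a set $\Sigma$ of size $q=6^\ell$. A label for $v$ is an element of $[3]^\ell$. For adjacent $u$ and $v$, restriction gives a $2^\ell$-to-one map $\pi_{uv}:\Sigma\to[3]^\ell$. A labeling \emph{satisfies} the pair $(u,v)$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$.

The next theorem combines the hardness of approximate 3-coloring of 5-regular graphs \cite{FHKS} with the parallel repetition theorem \cite{Raz}.

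\begin{theorem}[\cite{FHKS,Raz}]\label{thm:pcp}
There are a constant $\beta>0$ and a polynomial-time reduction from SAT to 5-regular graphs with the following properties. A satisfiable formula gives a 3-colorable graph (a \emph{yes-instance}). An unsatisfiable formula gives a graph for which, for every $\ell$, every labeling satisfies at most a fraction $2^{-\beta\ell}$ of the adjacent pairs (a \emph{no-instance}).
\end{theorem}

We use the following standard consequence.

\begin{lemma}\label{lem:list}
In a no-instance, give each $u\in U$ a possibly empty list $L_u\subseteq\Sigma$ of size at most $t$. Choose $v$ at random, and two independent random neighbors $u,u'$ of $v$. Then $\pi_{uv}(L_u)$ and $\pi_{u'v}(L_{u'})$ intersect with probability at most $t^22^{-\beta\ell}$.
\end{lemma}
\begin{proof}
Label each $u$ by a random element of $L_u$. Label each $v$ by choosing a random neighbor $u'$ and projecting an independent random element of $L_{u'}$. Use an arbitrary label when a list is empty. The expected fraction of satisfied pairs is at least the stated probability divided by $t^2$.
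\end{proof}

\section{Social Cost on Dense Networks}\label{sec:dense}
In this section the network is undirected with unit edge lengths. It is also \emph{dense}, meaning that $N_i:=B(i,1)$ has at least $k$ nodes for every $i$.

A uniformly random allocation leaves at most about $k/e$ resources missing from each $N_i$. This would give the factor $1+1/e$ if all the missing resources were at distance 2, but they may be much farther away. We repair this with selfish moves, and show that the gain from these moves pays for all remaining accesses at distance 3.

\begin{definition}
Player $i$ is \emph{needy} if some resource is absent from $B(i,2)$. A needy player makes a \emph{safe move} when she switches to such a resource. An allocation is \emph{settled} if no needy player $i$ shares her resource with another player in $B(i,2)$.
\end{definition}

To \emph{settle} an allocation, we let players who violate this condition make safe moves, one at a time. Each move reduces the number of pairs of players within distance 2 who hold the same resource, so this takes polynomial time.

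We will repeatedly use that $N_j\subseteq B(i,2)$ whenever $i\in N_j$. Thus a safe move by $i\in N_j$ brings a new resource into $N_j$. Likewise, in a settled allocation a needy player in $N_j$ is the only holder of her resource in $N_j$.

Let $\mu_j$ be the number of resources absent from $N_j$, and let $z_j$ be the number of needy players in $N_j$.

\begin{lemma}\label{lem:settled}
In a settled allocation $P$ we have $z_j\le k-\mu_j$ for all $j$, $\Gamma(P)\le3$, and
\[
C(P)\le n(k-1)+\sum_j\Big(\mu_j+\frac{z_j\mu_j}{k}\Big).
\]
\end{lemma}
\begin{proof}
The needy players in $N_j$ hold distinct resources, which gives the first claim. If $\mu_i>0$, then two players in $N_i$ hold the same resource. They are not needy, so $\gamma_i\le3$.

Hence $C_i=k-1+\mu_i+\mu_i'$, where $\mu_i'$ is the number of resources absent from $B(i,2)$. This number vanishes unless $i$ is needy. It is at most $\mu_j$ for every $j\in N_i$, so $\mu_i'\le\frac1k\sum_{j\in N_i}\mu_j$. When we sum over the needy players, each $j$ is counted $z_j$ times.
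\end{proof}

{\bf\textit{Noisy Selfish Algorithm 1:}} Give every player an independent uniform resource and settle the result, obtaining $P(0)$. To obtain $P(t+1)$ from $P(t)$, draw a player $l$ and a resource $o$ uniformly and independently. If $l$ is needy, change nothing. Otherwise:
\begin{enumerate}
\item let $I$ be the set of needy players who hold $o$;
\item give $o$ to $l$;
\item let each player in $I$ make a safe move;
\item settle the allocation.
\end{enumerate}
Output the cheapest of $P(0),\ldots,P(n^2-1)$.

Step 3 is always possible. Indeed, for $i\in I$ the resource $o$ was already present in $B(i,2)$, and the other members of $I$ lie outside $B(i,2)$. So $i$ is still needy when her turn comes.

\begin{lemma}\label{lem:bins}
For every $t$ and $j$, the allocation $P(t)$ satisfies $\E(\mu_j-k/e)_+\le\sqrt{k}/2$.
\end{lemma}
\begin{proof}
Condition on the players drawn in the first $t$ iterations. \emph{Mark} each player of $N_j$ in the last of these iterations in which she is drawn, just after Step 2 if she is not needy. Mark the players who are never drawn one by one, as they receive their initial resources.

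Let $Y$ be the current number of distinct resources held by marked players. A marked player changes her resource only by safe moves, so $Y$ never decreases. When a needy player is marked in an iteration, she is the only holder of her resource in $N_j$, so $Y$ increases by one. At every other marking the player has just received a fresh uniform resource, so $Y$ increases with conditional probability $1-Y/k$.

There are at least $k$ markings. By a step-by-step coupling, $\mu_j\le k-Y$ is therefore stochastically dominated by the number of empty bins when $k$ balls are thrown into $k$ bins. That number has mean $k(1-1/k)^k\le k/e$. It is a sum of $k$ negatively correlated indicators, so its variance is at most $k/4$. The claim follows.
\end{proof}

The next lemma is the main step. Its potential uses the weights that appear in Gairing's covering games \cite{Gairing} and in the local search of Filmus and Ward \cite{FW}. The additional term $z_j/e$ comes from the safe moves.

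\begin{lemma}\label{lem:drift}
For every $j$, the average of $\E(\mu_j+z_j/e)$ over $P(0),\ldots,P(n^2-1)$ is at most $k/e+1$.
\end{lemma}
\begin{proof}
For $p\ge0$ let $w_p=\frac1e\sum_{r>p}p!/r!$. These numbers are positive and decreasing, and
\begin{equation}\label{eq:w}
w_0=1-\tfrac1e,\qquad w_0-w_1=\tfrac1e,\qquad p\,w_{p-1}=w_p+\tfrac1e\quad(p\ge1).
\end{equation}
Let $c(o)$ be the number of holders of $o$ in $N_j$, and define
\[
H=\sum_{o\in O}\ \sum_{p=0}^{c(o)-1}w_p .
\]
Then $0\le H\le n$. A safe move inside $N_j$ adds $w_0$ to $H$ and removes at most $w_0$. Hence safe moves never decrease $H$.

Fix a settled allocation, and let $\Delta(l,o)$ be the change of $H$ in an iteration which draws $l$ and $o$. If $l\notin N_j$, then $\Delta(l,o)\ge0$. For $l\in N_j$, call the pair $(l,o)$ \emph{special} in either of two cases:
\begin{itemize}
\item $l$ is needy and $c(o)\ge1$;
\item $l$ is not needy, and $o$ is held by a needy player in $N_j$.
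\end{itemize}
We claim that for all $l\in N_j$ and $o\in O$,
\begin{equation}\label{eq:delta}
\Delta(l,o)\ge w_{c(o)}-w_{c(P_l)-1}+\tfrac1e\,\mathbf 1\{(l,o)\text{ is special}\}.
\end{equation}

If $l$ is needy, then $\Delta(l,o)=0$ and $c(P_l)=1$. The right side is then at most zero by \eqref{eq:w}.

If $l$ is not needy, Step 2 changes $H$ by exactly $w_{c(o)}-w_{c(P_l)-1}$ when $o\ne P_l$. When $o=P_l$ the change is zero and this expression is negative. If the pair is special, then $o\neq P_l$ and $N_j$ has exactly two holders of $o$ after Step 2. One of them belongs to $I$, and her safe move increases $H$ by $w_0-w_1=1/e$. This proves \eqref{eq:delta}.

The number of special pairs is $z_j(k-\mu_j)+(|N_j|-z_j)z_j$. This is at least $kz_j$, because $k-\mu_j\ge z_j$ and $|N_j|\ge k$. Summing \eqref{eq:delta} and using \eqref{eq:w}, we obtain
\begin{align*}
\frac1k\sum_{l,o}\Delta(l,o)&\ge\sum_o w_{c(o)}-\sum_{o:\,c(o)\ge1}c(o)\,w_{c(o)-1}+\frac{z_j}e\\
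&=\mu_jw_0-\frac{k-\mu_j}e+\frac{z_j}e=\mu_j+\frac{z_j}e-\frac ke .
\end{align*}
So the expected increase of $H$ in one iteration is at least $(\mu_j+z_j/e-k/e)/n$. The total increase over $n^2$ iterations is at most $n$, which gives the lemma.
\end{proof}

\begin{theorem}\label{thm:dense}
On an unweighted undirected network of minimum degree at least $k-1$, Algorithm 1 runs in polynomial time. Its output $P$ satisfies $\Gamma(P)\le3$ and
\[
\E\,C(P)\le n\Big(\big(1+\tfrac1e\big)k+\tfrac12\sqrt k\Big)\le\Big(1+\tfrac1e+\mathcal O(k^{-1/2})\Big)C^o .
\]
\end{theorem}
\begin{proof}
Every $P(t)$ is settled. Since $z_j\le k$, we have $z_j\mu_j/k\le z_j/e+(\mu_j-k/e)_+$. By Lemmas \ref{lem:settled}--\ref{lem:drift}, the average of $\E\,C(P(t))$ over $t<n^2$ is at most
\[
n(k-1)+n\Big(\frac ke+1+\frac{\sqrt k}2\Big).
\]
The output costs no more than the average, and $C^o\ge n(k-1)$.
\end{proof}

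\begin{remark}
In an arbitrary undirected network, even with edge lengths, we can run Algorithm 1 on the graph which joins players at distance at most $\rho$. This gives $\Gamma(P)\le3\rho$ and an expected average access distance of at most $(1+1/e+\frac1{2\sqrt k})\rho$. Hence, as $k\to\infty$, the factor $1+1/e+o(1)$ holds whenever $C^o\ge(1-o(1))nk\rho$.
\end{remark}

We now show that $1+1/e$ cannot be improved. The following lemma is a version of Feige's construction for maximum coverage \cite{Feige}, with disjoint covers obtained as in \cite{FHKS}. We prove it in the form that we need.

\begin{lemma}\label{lem:cover}
For every $\eta\in(0,1)$ there are an integer $q$ and a polynomial-time map from the graphs of Theorem \ref{thm:pcp} to hypergraphs $(S,X)$, with all edges of size $q$, such that the following holds. A yes-instance gives a hypergraph with a polychromatic $q$-coloring. For a no-instance, every $Z\subseteq S$ is disjoint from at least a fraction $e^{-q|Z|/|S|}-\eta$ of the edges.
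\end{lemma}
\begin{proof}
Let $m=\lceil3/\eta\rceil$. Choose $t$ with $e^{-t/m}\le\eta/3$, and then $\ell$ with $m^2t^22^{-\beta\ell}\le\eta/3$. Put $S=U\times\Sigma$. For every $v\in V$, every sequence $u_1,\ldots,u_m$ of neighbors of $v$, and every function $f:[3]^\ell\to[m]$, create the edge
\[
\{(u_p,a):\ p\in[m],\ f(\pi_{u_pv}(a))=p\}.
\]
Each element of $[3]^\ell$ contributes $2^\ell$ pairs, so the edge has size $q$.

In a yes-instance, fix a proper 3-coloring of the graph. Permuting the three colors independently in each of the $\ell$ coordinates gives $q$ labelings which satisfy all pairs. Each $(u,a)$ occurs in exactly one of them, and we color it by that labeling. If one of these labelings gives $v$ the label $b$, then the edge above contains $u_{f(b)}$ paired with its label. So the coloring is polychromatic.

In a no-instance, let $Z_u=\{a:(u,a)\in Z\}$ and $\lambda=q|Z|/|S|$. For a random edge let $W=\sum_p|Z_{u_p}|$, so that $\E W=m\lambda$. If the sets $\pi_{u_pv}(Z_{u_p})$ are pairwise disjoint, then a random $f$ gives an edge avoiding $Z$ with probability at least $(1-1/m)^W$.

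Apply Lemma \ref{lem:list} to the lists $Z_u$, with those larger than $t$ replaced by empty lists. It shows that the probability that $W\le t$ and disjointness fails is at most $\eta/3$. The outcomes with $W>t$ contribute at most $\eta/3$ to $\E(1-1/m)^W$. By Jensen's inequality, the fraction of edges avoiding $Z$ is therefore at least $(1-1/m)^{m\lambda}-2\eta/3$.

Finally, $(1-1/m)^m=e^{-c}$ with $1\le c\le1+1/m$, and $e^{-\lambda}-e^{-c\lambda}\le(c-1)\lambda e^{-\lambda}\le\eta/3$.
\end{proof}

\begin{theorem}\label{thm:densehard}
For every $\epsilon\in(0,1/e)$ and every sufficiently large fixed $k$, it is NP-hard to approximate $C^o$ within $1+1/e-\epsilon$, even on unweighted undirected networks of minimum degree at least $k-1$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:cover} with $\eta=\epsilon/5$. Let $k\ge q/\eta$ and $g=\lceil k/q\rceil$. Form a clique of \emph{hubs} on $S\times[g]$. For each $x\in X$, add $M$ \emph{terminals} adjacent exactly to $x\times[g]$. Take $M=\lceil g|S|/\eta\rceil$, so that the hubs make up at most a fraction $\eta$ of the players. Since $gq\ge k$, the network is dense.

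In a yes-instance, let $\chi$ be a polychromatic coloring and fix a surjection $\phi:[q]\times[g]\to O$. Give the hub $(s,p)$ the resource $\phi(\chi(s),p)$, and give the terminals arbitrary resources. Every player finds all resources within distance 1, so $C^o=n(k-1)$.

In a no-instance, fix any allocation. Let $Z_o$ be the set of $s\in S$ such that some hub $(s,p)$ holds $o$. The average of $q|Z_o|/|S|$ over $o$ is at most $gq/k\le1+\eta$. By Lemma \ref{lem:cover} and convexity, the neighbors of an average terminal lack at least
\[
k(e^{-1-\eta}-\eta)\ge k(1/e-2\eta)
\]
resources. The terminal itself holds at most one of these, and $1\le\eta k$. So its cost is on average at least $k-1+k(1/e-3\eta)$. It follows that $C^o\ge n(k-1)(1+1/e-4\eta)$.
\end{proof}

\section{Resource-Radius on Directed Networks}\label{sec:dir}
We now let the network be any strongly connected directed graph with positive arc lengths. Here selfish play can be very far from optimal, even when an equilibrium exists.

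\begin{example}
Arrange $k$ layers of $k$ nodes in a cycle, with unit arcs from every node to all nodes of the next layer. Storing all resources in every layer gives $\Gamma=1$. Now let all of layer $t$ store resource $t$. Each player finds her own resource elsewhere only at distance $k$, and every other resource at a smaller distance. So this allocation is a Nash equilibrium, and it has $\Gamma=k-1=\sqrt n-1$.
\end{example}

As in the threshold-graph method of \cite{KSS}, we first discard the lengths. For each $i$, fix a set $N_i\subseteq B(i,\rho)$ of exactly $k$ nodes, including $i$. Draw an auxiliary arc from $i$ to each node of $N_i$. Let $B_h(i)$ be the set of nodes reachable from $i$ by at most $h$ auxiliary arcs, or \emph{hops}. If every $B_h(i)$ contains all resources, then $\Gamma(P)\le h\rho\le h\Gamma^o$.

\begin{lemma}\label{lem:2k}
One can find in polynomial time an allocation in which every $B_{2k}(i)$ contains all resources.
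\end{lemma}
\begin{proof}
In each sink strong component of the auxiliary graph, choose a root $p$. The set $N_p$ lies in this component; reserve it and store all $k$ resources on it. Take a spanning forest of auxiliary arcs directed toward the roots. For an unreserved node $i$, count the unreserved nodes on the path from $i$ to its root. Give $i$ the resource indexed by this count modulo $k$.

A path to the root $p$ cannot enter another sink component, so it contains at most $k$ reserved nodes. If it has at least $k$ unreserved nodes, then the first $k$ of them hold all resources and lie within $2k$ hops. Otherwise the path has fewer than $2k$ nodes, and $N_p\subseteq B_{2k}(i)$.
\end{proof}

For larger $k$ we use random choices. These need spare capacity, and a ball may contain barely more than $k$ nodes. The next lemma shows that balls grow at a linear rate, except near nodes to which one can quickly return. Such nodes play a role similar to the center-capturing vertices of \cite{PV}.

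\begin{definition}
Fix an integer $m\ge1$ and let $R=4m$. A node $p$ is \emph{recurrent} if $p\in B_{2R}(j)$ for every $j\in N_p$.
\end{definition}

\begin{lemma}\label{lem:growth}
If $|B_R(i)|<mk$, then $B_{R-1}(i)$ contains a recurrent node.
\end{lemma}
\begin{proof}
Put $i_0=i$. Given $i_t$ with $t<2m$, look for a node $j\in B_2(i_t)$ with
\[
|B_{R-2t-2}(j)\cap N_{i_t}|\le k/2 .
\]
If there is one, put $i_{t+1}=j$. The ball $B_{R-2t-2}(i_{t+1})$ is then contained in $B_{R-2t}(i_t)$ and omits at least $k/2$ of its nodes. Since $|B_R(i)|<mk$, this cannot happen $2m$ times.

The search therefore fails at some node $l\in B_{R-2}(i)$. Every $j\in B_2(l)$ then reaches more than half of $N_l$ within $R$ hops. Averaging over $j\in N_l$, we find a node $p\in N_l$ which is reached within $R$ hops from more than half of $N_l$.

Now let $j\in N_p\subseteq B_2(l)$. The two majorities of $N_l$ intersect, so $j$ reaches $p$ within $2R$ hops. Thus $p$ is recurrent.
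\end{proof}

{\bf\textit{Staged Replication Algorithm 2:}} The parameters are an integer $J\ge1$ and a number $s>0$. Put $m=\lceil2Js/k\rceil$ and $R=4m$.
\begin{enumerate}
\item Choose a maximal family of recurrent nodes $p$ whose sets $N_p$ are pairwise disjoint. Store all $k$ resources on each of these sets. Call their nodes \emph{reserved} and all other nodes \emph{free}.
\item Each free node independently picks a uniform round in $[J]$.
\item Let $M_t(i)$ be the set of resources absent from $B_{(t+4)R}(i)$ after round $t$, where round $0$ is Step 1. For $t=1,\ldots,J$, each node $j$ which picked round $t$ stores an independent uniform element of $M_{t-1}(j)$, or any resource if this set is empty.
\end{enumerate}

\begin{theorem}\label{thm:dir}
For every strongly connected directed network and every $k\le n$, one can find in expected polynomial time an allocation with
\[
\Gamma(P)\le\min\big\{2k,\ \mathcal O(\sqrt{\ln n}\,\ln\ln n)\big\}\,\rho .
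\]
If $k>\ln^2n$, the bound improves to $\mathcal O(\ln\ln n)\,\rho$.
\end{theorem}
\begin{proof}
Put $L=\ln\ln n$. By Lemma \ref{lem:2k}, it remains to prove the bounds in terms of $n$ when $n$ is large and $k>L\sqrt{\ln n}$. We run Algorithm 2 with $s\ge12\ln n$; the exact parameters are chosen below.

A reserved node finds all resources within $2R+1$ hops. So $M_0(i)=\emptyset$ whenever $B_R(i)$ contains a reserved node. Call every other node $i$ \emph{open}.

If $i$ is open, then $|B_R(i)|\ge mk$. Otherwise Lemma \ref{lem:growth} would give a recurrent $p$ with $N_p\subseteq B_R(i)$, and $N_p$ contains a reserved node by maximality. Thus $B_R(i)$ consists of at least $2Js$ free nodes. By the Chernoff bound, a given round is picked by fewer than $s$ of them with probability at most $e^{-s/4}\le n^{-3}$. Fix an outcome of Step 2 in which this happens for no open node and no round.

We will choose numbers $k=D_0\ge D_1\ge\cdots\ge D_J$ with $D_J<1$, and show that with high probability $|M_t(i)|\le D_t$ for all $t$ and $i$. Suppose that this holds after round $t-1$, and let $i$ be open. For every $j\in B_R(i)$ we have $M_t(i)\subseteq M_{t-1}(j)$, and no resource stored by $j$ in round $t$ belongs to $M_t(i)$.

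Let $z=\lfloor D_t\rfloor+1$. If $|M_t(i)|>D_t$, then some set of $z$ resources is contained in all these lists $M_{t-1}(j)$ and is avoided by at least $s$ independent choices. Each choice falls in a given such set with probability at least $z/D_{t-1}$. Conditionally on the earlier rounds, therefore,
\begin{equation}\label{eq:round}
\mathbb P\{|M_t(i)|>D_t\}\le\binom kz e^{-sz/D_{t-1}} .
\end{equation}
We consider two cases.
\begin{itemize}
\item If $k\le\ln^2n$, take $J=\lfloor\log_2k\rfloor+1$, $D_t=k/2^t$ and $s=2k+12\ln n$. Then \eqref{eq:round} is at most $2^ke^{-s/2}\le n^{-6}$. Since $J=\mathcal O(L)$ and $k>L\sqrt{\ln n}$, the final number of hops is
\[
(J+4)R=\mathcal O\Big(J^2\Big(1+\frac{\ln n}k\Big)\Big)=\mathcal O\big(L\sqrt{\ln n}\big).
\]
\item If $k>\ln^2n$, take $J=2$, $D_1=k/\ln n$, $D_2=0$ and $s=(L+12)k$. In round 1 we have $z>k/\ln n>\ln n$ and $\binom kz\le(ek/z)^z\le e^{(L+1)z}$. So \eqref{eq:round} is at most $e^{-11z}\le n^{-11}$. In round 2 we have $z=1$, and \eqref{eq:round} is at most $kn^{-12}\le n^{-11}$. The final number of hops is $6R=\mathcal O(L)$.
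\end{itemize}
In both cases the total failure probability is at most $nJ(n^{-3}+n^{-6})\le2/n$. Outside this event every $M_J(i)$ is empty. This can be checked, so we repeat the algorithm until it succeeds.
\end{proof}

The lower bounds come from stacking copies of a hypergraph. Layered covering instances also underlie the hardness of asymmetric $k$-center \cite{Chuzhoy}. Our layers form a tree, with a separate copy above every edge, and this allows only one new resource per layer along some branch.

\begin{lemma}\label{lem:tree}
Let $k\ge3$, and let $(S,X)$ be a hypergraph with $X\neq\emptyset$ whose edges have size at least $k$. There is a strongly connected network with unit arcs, $\rho=1$ and at most $k|S||X|^k$ nodes, such that:
\begin{enumerate}
\item if $(S,X)$ has a polychromatic $k$-coloring, then $\Gamma^o=1$;
\item if every $k$-coloring of $S$ has a monochromatic edge, then in every allocation some player $i$ has $\gamma_i\ge k-1$ and $C_i\ge k(k-1)/2$.
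\end{enumerate}
The network can be built in time polynomial in its size.
\end{lemma}
\begin{proof}
For every word $\omega$ of length at most $k-2$ over the alphabet $X$, take a copy $S_\omega$ of $S$. Give every node of $S_{\omega x}$ an arc to each node of the edge $x$ in $S_\omega$. Give the nodes of the root copy $S_\emptyset$ arcs to all other nodes. For the first claim, use the same polychromatic coloring on every copy.

For the second claim, fix an allocation. Choose a monochromatic edge $x_1$ in $S_\emptyset$, then a monochromatic edge $x_2$ in $S_{x_1}$, and continue up to $x_{k-2}$. Let $i\in S_{x_1\cdots x_{k-2}}$. For $1\le r\le k-2$, the nodes at distance exactly $r$ from $i$ form the chosen copy of $x_{k-1-r}$. So $B(i,r)$ contains at most $r+1$ resources for $0\le r\le k-2$. This gives $\gamma_i\ge k-1$ and $C_i\ge\sum_{r=0}^{k-2}(k-1-r)$.
\end{proof}

\begin{example}\label{ex:gap}
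Let $X$ consist of all $k$-subsets of $S=[k^2]$. By the pigeonhole principle, every $k$-coloring has a monochromatic edge; Zelinka \cite{Zelinka} used this idea for the domatic number. Since $|X|\le(ek)^k$, Lemma \ref{lem:tree} gives a network with $\ln n=\mathcal O(k^2\ln k)$. Hence, with no complexity assumption, there are networks with
\[
\Gamma^o=\Omega\Big(\sqrt{\ln n/\ln\ln n}\Big)\,\rho .
\]
\end{example}

To turn this gap into hardness, we need hypergraphs for which the two cases of Lemma \ref{lem:tree} are hard to distinguish. For fixed $k$ these are provided by Guruswami and Lee \cite{GL}. The exponent $1/2$, however, requires $\ln|X|$ to be nearly linear in $k$. We achieve this by using pairwise independent functions in place of long codes and allowing somewhat larger edges.

\begin{lemma}\label{lem:mono}
Let $k\ge4$ be a power of two. From a $\nu$-vertex graph of Theorem \ref{thm:pcp} one can build a hypergraph $(S,X)$, with $X\ne\emptyset$ and edges of size at least $k$, in time
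\[
\exp\big(\mathcal O(\ln k\,\ln\nu+k\ln^2k)\big).
\]
For a yes-instance it has a polychromatic $k$-coloring. For a no-instance, every $Z\subseteq S$ with $|Z|\ge|S|/k$ contains an edge.
\end{lemma}
\begin{proof}
Choose $\ell=\mathcal O(\ln k)$ with $2^{-\beta\ell}<1/(256k^8)$ and $Q:=8^\ell\ge k$. Regard $\Sigma$ as a subset of the field $\mathbb F_Q$, and fix a map $\phi:\mathbb F_Q\to[k]$ with fibers of equal size. Let $F$ be the family of $Q^2$ functions $a\mapsto\phi(ya+y')$ on $\Sigma$, indexed by $y,y'\in\mathbb F_Q$. For a random $f\in F$, the values $f(a)$ are uniform and pairwise independent.

Put $S=U\times F$ and $w=\lfloor2k\ln(qk)\rfloor+1$. For $A\subseteq F$ define
\[
\mathrm{Bad}(A)=\big\{a\in\Sigma:\ \{f(a):f\in A\}\ne[k]\big\}.
\]
Consider any $v\in V$, any neighbors $u,u'$ of $v$ (possibly equal), and any $A,A'\subseteq F$ of size at most $w$. We make $(\{u\}\times A)\cup(\{u'\}\times A')$ an edge whenever
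\begin{equation}\label{eq:edge}
\pi_{uv}(\mathrm{Bad}(A))\cap\pi_{u'v}(\mathrm{Bad}(A'))=\emptyset .
\end{equation}
The projections are onto, so \eqref{eq:edge} forces $A$ or $A'$ to have at least $k$ elements. Edges exist, because $w$ random functions have no bad label with positive probability. There are at most $(25\nu)^\ell(Q^2+1)^{2w}$ candidates, which gives the stated running time.

In a yes-instance, fix a labeling $(a_u)$ which satisfies all pairs, and give $(u,f)$ the color $f(a_u)$. The labels $a_u$ and $a_{u'}$ have the same projection to $v$. By \eqref{eq:edge}, either $a_u\notin\mathrm{Bad}(A)$ or $a_{u'}\notin\mathrm{Bad}(A')$. So every edge contains all colors.

In a no-instance, let $Z_u=\{f:(u,f)\in Z\}$. Call $u$ \emph{heavy} if $|Z_u|\ge|F|/(2k)$. At least a fraction $1/(2k)$ of $U$ is heavy. For heavy $u$ and $c\in[k]$, let $L_{u,c}$ be the set of labels $a$ such that $f(a)=c$ for less than a fraction $1/(2k)$ of the $f\in Z_u$.

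We bound $t=|L_{u,c}|$. Let $Y(f)$ be the number of $a\in L_{u,c}$ with $f(a)=c$. Over $f\in F$, it has mean $t/k$ and variance at most $t/k$. Its mean over $Z_u$ is at most $t/(2k)$. Therefore
\[
\frac tk\ge\mathrm{Var}\,Y\ge\frac1{2k}\Big(\frac t{2k}\Big)^2,
\]
so $t\le8k^2$. Thus $L_u=\bigcup_cL_{u,c}$ has at most $8k^3$ elements. Put $L_u=\emptyset$ when $u$ is not heavy.

For heavy $u$, draw $w$ independent functions from $Z_u$. The probability that they miss some value at some label outside $L_u$ is at most $qke^{-w/(2k)}<1$. So there is a set $A_u\subseteq Z_u$ of size at most $w$ with $\mathrm{Bad}(A_u)\subseteq L_u$.

Choose $v,u,u'$ as in Lemma \ref{lem:list}. By convexity, both $u$ and $u'$ are heavy with probability at least $1/(4k^2)$. The projections of their lists intersect with probability at most $64k^62^{-\beta\ell}<1/(4k^2)$. Hence for some choice, $A_u$ and $A_{u'}$ satisfy \eqref{eq:edge}. They define an edge contained in $Z$.
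\end{proof}

\begin{theorem}\label{thm:dirhard}
The following statements hold for strongly connected directed networks with unit arc lengths.
\begin{enumerate}
\item For every fixed power of two $k\ge4$, it is NP-hard to distinguish $\Gamma^o=1$ from $\Gamma^o\ge k-1$.
\item There is a constant $c>0$ such that, when $k$ is part of the input, no randomized polynomial-time algorithm approximates $\Gamma^o$ within $c\sqrt{\ln n}/\ln\ln n$ for all large $n$, unless NP has randomized quasi-polynomial algorithms.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:tree} to the hypergraph of Lemma \ref{lem:mono}. A yes-instance gives $\Gamma^o=1$. In a no-instance, the largest class of any $k$-coloring contains an edge, so $\Gamma^o\ge k-1$. For fixed $k$ the reduction takes polynomial time, which proves the first statement.

For the second, let $k$ be the least power of two which is at least $\max\{4,\ln\nu\}$. Then $\ln n\le Kk^2\ln^2k$ for an absolute constant $K\ge1$, so the reduction takes quasi-polynomial time. The function $\sqrt x/\ln x$ is increasing for large $x$. Hence, for large $\nu$,
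\[
\frac{\sqrt{\ln n}}{\ln\ln n}\le\frac{\sqrt K\,k\ln k}{2\ln k}=\frac{\sqrt K}2\,k .
\]
With $c=1/\sqrt K$, the assumed approximation factor is at most $k/2<k-1$. Such an algorithm would distinguish the two cases.
\end{proof}

\begin{remark}
By Lemma \ref{lem:tree}, the same reduction gives a gap of $k/2$ for the largest individual cost $\max_iC_i(P)$. So the second statement of Theorem \ref{thm:dirhard} also holds for that objective, with a smaller constant $c$.
\end{remark}

\section{Conclusion}\label{sec:concl}
We have located two approximation thresholds for the binary-preference CSR game, under the complexity assumptions stated above. For the social cost on dense undirected networks, the upper and lower bounds both tend to $1+1/e$ as $k$ grows. For the resource-radius on directed networks, both are within a factor $\mathcal O(\ln\ln n)$ of $\sqrt{\ln n}$.

We have not determined the threshold for the social cost on arbitrary undirected networks. Theorem \ref{thm:densehard} applies to them, and we conjecture that it is tight. Our analysis, however, uses a single distance scale, and a move which is safe at one scale need not be safe at a larger one. It also remains to close the doubly logarithmic gap for directed networks, where Example \ref{ex:gap} suggests the order $\sqrt{\ln n/\ln\ln n}$.

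\end{document}
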